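# AdamW with Constant Weight Decay Attains the Optimal Stochastic Gradient Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamW is run with a constant weight decay $\lambda$, but the valid nonconvex rates known to us require $\lambda$ to vanish with the training horizon. We remove this restriction, assuming only a smooth loss, finite gradient variance and initial weights of size at most $1/\lambda$. When its two momentum parameters equal any fixed constant, AdamW finds an $\epsilon$-stationary point of the dynamically regularized loss with $\mathcal O(L_\lambda\Delta\sigma^2\epsilon^{-4})$ stochastic gradients, for small $\epsilon$. Here $L_\lambda$ and $\Delta$ are the smoothness and the initial gap, adjusted for the decay. The hidden constant involves neither the dimension, nor a gradient bound, nor the stabilizer $\delta$. For arbitrary momentum parameters, including the default ones, the complexity is still of order $\epsilon^{-4}$. If the noise has a fourth moment, its leading term for the fixed-point residual is again $L_\lambda\Delta\sigma^2\epsilon^{-4}$, with an absolute constant. We give a matching lower bound for all algorithms over a range of constant $\lambda$. Our mini-batches grow as $\epsilon\to0$, and we prove that this is necessary at fixed momentum parameters.

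## 1 Introduction

AdamW (Loshchilov & Hutter, 2019) takes an Adam step and shrinks the weights by the factor $1-\eta\lambda$. The shrinkage bypasses the preconditioner $v_k$. As a result, step $k$ is a preconditioned momentum step on the *dynamically regularized loss* $F_k(x)=F(x)+\frac\lambda2\|x\|_{v_k}^2$, which is random and changes at every iteration.

The paper *Towards Understanding Convergence and Generalization of AdamW* (Anonymous), called the source paper below, measures progress by $\nabla F_k(x_k)$. Its Theorem 1 assumes smooth sample losses and gradients bounded by $c_\infty$. It asserts that the mean square of $\nabla F_k(x_k)$ falls below $\epsilon^2$ at a cost whose main term is $\kappa^{2.5}L\Delta\sigma^2\epsilon^{-4}$, where $\kappa=\sqrt{1+c_\infty^2/\delta}$. The factor $\kappa$ is very large in practice. Moreover, the assertion is false as stated (Theorem 5 below). Later proofs avoid the moving regularizer by letting $\lambda$ tend to zero (Zhou et al., 2024; Li et al., 2025). This leaves open the complexity of AdamW at a constant $\lambda$.

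**Contributions:** Firstly, we treat equal momentum parameters, for every $\lambda\ge0$ and without bounded gradients. The expected norm of $\nabla F_k(x_k)$ falls below $\epsilon$ at cost $\mathcal O(L_\lambda\Delta\sigma^2\epsilon^{-4})$, with no factor $\kappa$ (Theorem 1). Under the gradient bound and mean-square criterion of the source paper, we obtain $\kappa^2$ in place of $\kappa^{2.5}$. We also extend the $\ell_1$ rate of Li et al. (2025) to every $\lambda$ and every $\delta$ (Theorem 2).

Next, we treat arbitrary momentum parameters. In the source paper's measure the complexity remains of order $\epsilon^{-4}$. In the fixed-point residual, under a fourth-moment condition, the leading term has an absolute constant (Theorem 3).

Finally, we show that no algorithm has a better rate for that residual (Theorem 4), and that the batch size must grow (Theorem 5).

| Result | Weight decay | Criterion | Leading complexity |
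|---|---|---|---|
| Source paper (claimed) | constant | mean square $\le\epsilon^2$ | $\kappa^{2.5}L\Delta\sigma^2\epsilon^{-4}$ |
| Zhou et al. (2024) | decays geometrically | mean square $\le\epsilon^2$ | $\kappa^{2.5}L\Delta\sigma^2\epsilon^{-4}$ |
| Li et al. (2025) | $\mathcal O(\sqrt d\,T^{-3/4})$ | $\ell_1$ norm $\le\sqrt d\,\epsilon$, tuned $\delta$ | $L\Delta\sigma^2\epsilon^{-4}$ |
| Theorem 1 | any constant | mean square $\le\epsilon^2$ | $\kappa^2L_\lambda\Delta\sigma^2\epsilon^{-4}$ |
| Theorem 2 | any constant | $\ell_1$ norm $\le\sqrt d\,\epsilon$, any $\delta$ | $\hat L\Delta\sigma^2\epsilon^{-4}$ |
| Theorems 1 and 3 | any positive constant | $\ell_2$ norm $\le\epsilon$ | $L_\lambda\Delta\sigma^2\epsilon^{-4}$ |

## 2 Related Work

**Convergence Analysis.** The closest rate is due to Li et al. (2025). They bound $\|\nabla F\|_1$ with single-sample gradients, $\delta\approx\sigma^2/d$, nearly equal momentum parameters and the small $\lambda$ shown above. Wang & Ning (2026a;b) study a fixed but sufficiently small $\lambda$. They prove convergence under coercivity and conditions on the critical points, and they exhibit persistent motion when those conditions fail. Ding et al. (2023) analyze a modified decay rule. Growing mini-batches were used to analyze Adam-type methods without decay by Zaheer et al. (2018).

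**Implicit Objectives.** Xie & Li (2024) show that if full-batch AdamW converges, its limit is a KKT point on the box $\|x\|_\infty\le1/\lambda$. They also relate weight decay to the Frank–Wolfe method. Su et al. (2026), whose work we know through Wang & Ning (2026a), identify an implicit objective for the equilibria of exact-gradient AdamW and show that its minima can be unstable. For Lion-$\mathcal K$, Chen et al. (2024) show that decay adds a conjugate penalty to the loss. Rates for Lion are given by Dong et al. (2024) and Sfyraki & Wang (2025). Our potential (3) is such a conjugate penalty, and we do not claim it as new.

**Proof Techniques.** The convexity step in Lemma 8 is that of the generalized conditional gradient method (Bach, 2015; Ghadimi, 2019). Orvieto & Gower (2025) observed that, for equal momentum parameters, $n_k-m_k^2$ is a variance. Virtual iterates (Mania et al., 2017) and summation by parts for correlated noise (Benveniste et al., 1990) are standard. We add a chord estimate (Lemma 7) that controls the moving preconditioner without any upper bound on it. We also add a decomposition of the AdamW step that extends this estimate to unequal parameters.

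## 3 Notation and Preliminaries

**AdamW.** Products, quotients, absolute values and scalar functions of vectors act coordinatewise. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_v^2=\sum_iv_ix_i^2$. At step $k$, $g_k$ is the average of $b$ fresh independent samples $g(x_k,\xi)$. As in the source paper, $m_0=g_0$, $n_0=g_0^2$, and

$$
\begin{aligned}
m_k&=(1-\beta_1)m_{k-1}+\beta_1g_k, & n_k&=(1-\beta_2)n_{k-1}+\beta_2g_k^2,\\
v_k&=\sqrt{n_k+\delta}, & x_{k+1}&=(1-\eta\lambda)x_k-\eta\,m_k/v_k .
\end{aligned}\tag{1}
$$

Here $\delta>0$ and $\beta_1,\beta_2\in(0,1]$. In this convention the usual default is $(\beta_1,\beta_2)=(0.1,0.001)$.

**Analysis Assumptions.**

**Assumption 1** (Smoothness). *$F:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, with $L>0$, and $F_*=\inf F>-\infty$.*

**Assumption 2** (Noise). *For all $x$, $\mathbb E\,g(x,\xi)=\nabla F(x)$ and $\mathbb E\|g(x,\xi)-\nabla F(x)\|^2\le\sigma^2$.*

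**Assumption 3** (Initialization). *$x_0$ is deterministic and $\lambda\|x_0\|_\infty\le1$.*

The source paper does not make Assumption 3, but the hypotheses of Li et al. (2025) imply it. Let $\sigma_4^4=\sup_x\mathbb E\|g(x,\xi)-\nabla F(x)\|_4^4$, which may be infinite, and put

$$
L_\lambda=L+\lambda\sqrt\delta,\qquad \Delta=F(x_0)-F_*+\lambda\sqrt\delta\,\|x_0\|^2,\qquad
\nu^2=\min\Big\{\frac{\sigma^2}{b},\ \frac1{4\delta}\Big(\frac{3\sigma^4}{b^2}+\frac{\sigma_4^4}{b^3}\Big)\Big\}.
$$

The symbols $c$, $C$ and $\mathcal O$ involve only absolute constants. The symbol $\mathcal O_*$ may hide any fixed parameter, but not $\epsilon$ or $d$.

## 4 Convergence Analysis

We use two measures of stationarity:

$$
\nabla F_k(x_k)=\nabla F(x_k)+\lambda x_kv_k,\qquad \rho(x)=\nabla F(x)+\lambda x\sqrt{\nabla F(x)^2+\delta}. \tag{2}
$$

The first is the measure of the source paper. The second, the *fixed-point residual*, replaces $v_k$ by its noiseless value and so depends on the point alone. Both equal $\nabla F$ when $\lambda=0$. For $\lambda>0$, the zeros of $\rho$ are exactly the stationary points, in the open box $\|x\|_\infty<1/\lambda$, of

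$$
\Phi(x)=F(x)+\frac{\sqrt\delta}{\lambda}\sum_{i=1}^d\Big(1-\sqrt{1-\lambda^2x_i^2}\Big). \tag{3}
$$

We set $\Phi=F$ when $\lambda=0$. Our proofs track the fixed function $\Phi$ and never compare $F_{k+1}$ with $F_k$.

### 4.1 Results for Equal Momentum Parameters

**Theorem 1.** *Let Assumptions 1–3 hold. Take any $\lambda\ge0$, any $\beta_1=\beta_2=\beta\in(0,1]$, and $0<\eta\le\beta\sqrt\delta/(12L_\lambda)$. For $T,b\ge1$ define*

$$
B=\frac{\sqrt\delta\,\Delta}{\eta T}+\min\Big\{1,\ \beta+\frac1{\beta T}\Big\}\frac{\sigma^2}b+\nu^2 .
$$

***1)*** *The iterates (1) satisfy*

$$
\frac1T\sum_{k<T}\mathbb E\max\big\{\|\nabla F_k(x_k)\|,\|\rho(x_k)\|\big\}\le12\sqrt B+\frac{16B}{\sqrt\delta}, \tag{4}
$$

$$
\frac1T\sum_{k<T}\mathbb E\|x_{k+1}-x_k\|_{v_k}^2\le\frac{32\eta^2B}{\sqrt\delta},\qquad
\frac1T\sum_{k<T}\mathbb E\|m_k-\nabla F(x_k)\|^2\le4B. \tag{5}
$$

***2)*** *For $0<\epsilon\le\min\{\sqrt\delta,\sigma,\sqrt{L_\lambda\Delta}\}$, the left side of (4) can be made at most $\epsilon$ with $Tb=\mathcal O(\beta^{-1}L_\lambda\Delta\sigma^2\epsilon^{-4})$. If $\sigma_4<\infty$, then $Tb=\mathcal O(L_\lambda\Delta\sigma^2\epsilon^{-4})+\mathcal O_*(\epsilon^{-3})$ suffices.*

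***3)*** *If $\|g(x,\xi)\|_\infty\le c_\infty$, then $\frac1T\sum_{k<T}\mathbb E\|\nabla F_k(x_k)\|^2\le60\kappa B$. For $\epsilon$ as above, this can be made at most $\epsilon^2$ with $Tb=\mathcal O(\kappa^2L_\lambda\Delta\sigma^2\epsilon^{-4})+\mathcal O_*(\epsilon^{-3})$.*

The proof is in Appendix B.1. Like the source theorem, Theorem 1 leaves $\beta_2$ free, prescribes $\beta_1$, and controls the gradient, the step length and the momentum error. Part 3 uses the source paper's criterion. Part 2 uses the expected norm, which is the criterion of the lower bound of Arjevani et al. (2023). In that criterion AdamW has the same complexity as SGD, however badly conditioned $v_k$ is.

Part 2 requires $\epsilon\le\sqrt\delta$. In the $\ell_1$ norm this requirement disappears.

**Theorem 2.** *Let Assumptions 1–3 hold, with any $\lambda\ge0$, any $\delta,\epsilon>0$ and $\beta_1=\beta_2=\beta$. Put $\hat\delta=\max\{\delta,\epsilon^2/d\}$ and $\hat L=L+\lambda\hat\delta^{1/2}$. If $\eta=\beta\hat\delta^{1/2}/(12\hat L)$, $T\ge\hat L\Delta/(\beta\epsilon^2)$ and $b\ge\sigma^2/\epsilon^2$, then*

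$$
\frac1T\sum_{k<T}\mathbb E\max\big\{\|\nabla F_k(x_k)\|_1,\|\rho(x_k)\|_1\big\}\le C\sqrt d\,\epsilon .
$$

The proof is in Appendix B.2. For fixed $\beta$ and $N=Tb$ samples, this is the rate $\sqrt d\,N^{-1/4}$ of Li et al. (2025). It needs mini-batches, but none of their restrictions on $\lambda$ and $\delta$.

The iterates in Theorem 2 stay in the box $\|x\|_\infty\le1/\lambda$. There the KKT gap of Xie & Li (2024) satisfies

$$
\|\nabla F(x)\|_1+\lambda\langle x,\nabla F(x)\rangle=\big\|\nabla F(x)+\lambda x|\nabla F(x)|\big\|_1\le\|\rho(x)\|_1+d\sqrt\delta .
$$

So for $\delta\le\epsilon^2/d$ the same rate holds for this gap, without assuming that the iterates converge.

### 4.2 Results for Arbitrary Momentum Parameters

When $\beta_1\ne\beta_2$, the ratio $|m_k|/v_k$ can exceed one, and the iterates can leave the domain of $\Phi$. We show that they stay close to a virtual sequence that remains inside it.

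**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let Assumptions 1–3 hold, with $\lambda,\Delta>0$, any $\beta_1,\beta_2\in(0,1]$ and $0<\epsilon\le\sqrt\delta$. Put*

$$
\beta=\min\{\beta_1,\beta_2\},\qquad \Gamma=\frac{L_\lambda}{\lambda\sqrt\delta}+\sqrt{\frac{L_\lambda\Delta}{\delta}},\qquad \alpha=\frac{c\beta^2}{\Gamma^2}.
$$

*Take $\eta=\alpha\sqrt\delta/L_\lambda$, $T=\lceil L_\lambda\Delta/(\alpha\epsilon^2)\rceil$, and any $b\ge\alpha\sigma^2/\epsilon^2$ for which $\nu\le\alpha^2\epsilon/\Gamma$. Then*

$$
\frac1T\sum_{k<T}\mathbb E\|\rho(x_k)\|\le C\epsilon,\qquad \frac1T\sum_{k<T}\mathbb E\|\nabla F_k(x_k)\|\le C\Big(\epsilon+\frac\sigma{\sqrt b}\Big).
$$

*In particular, both averages are $\mathcal O(\epsilon)$ at cost $\mathcal O_*(\epsilon^{-4})$. If $\sigma_4<\infty$, the first bound holds at cost $Tb\le L_\lambda\Delta\sigma^2\epsilon^{-4}+\mathcal O_*(\epsilon^{-3})$.*

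The proof is in Appendix B.3. In the last statement the momentum parameters affect only the lower-order term. That term is polynomial in $\Gamma$ and $1/\beta$, and it can dominate at practical accuracies. We have not optimized it.

## 5 Lower Bounds

The first lower bound shows that constant weight decay does not make the problem easier. It is a reduction to the construction of Arjevani et al. (2023), which gives the case $\lambda=0$.

**Theorem 4.** *There is an absolute $c>0$ with the following property. Let $L,\Delta,\sigma,\delta>0$, $0\le\lambda\le c\min\{L/\sqrt\delta,\sqrt{L/\Delta}\}$ and $0<\epsilon\le c\sqrt{L\Delta}$. Suppose a randomized algorithm returns $x$ with $\mathbb E\|\rho(x)\|\le\epsilon$ on every problem, in every dimension, that satisfies Assumptions 1 and 2 and $F(0)-F_*\le\Delta$. Then it needs at least $cL\Delta\sigma^2\epsilon^{-4}$ stochastic gradients in the worst case.*

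The proof is in Appendix C.1. The range of $\lambda$ does not depend on $\epsilon$, and $L_\lambda=\mathcal O(L)$ throughout it. Hence, for fixed $\beta$, part 2 of Theorem 1 is optimal there in $L$, $\Delta$, $\sigma$ and $\epsilon$.

**Theorem 5.** *For every $\lambda,\delta>0$ there is a one-dimensional problem with smooth sample losses, bounded sample gradients, $x_0=0$ and $\sigma=\sqrt\delta/2$ on which the following holds. For all $\beta_1,\beta_2\in(0,1]$, $0<\eta\le1/\lambda$, $b\ge1$ and $k\ge0$,*

$$
\mathbb E|\nabla F_k(x_k)|\ge\frac{\beta_2\,\sigma}{20\sqrt b}.
$$

The proof is in Appendix C.2. For fixed $\beta_2$, the source paper's measure therefore requires a batch size of order at least $\epsilon^{-2}$. In particular, the term $\sigma/\sqrt b$ in Theorem 3 cannot be deleted.

The example meets the assumptions of the source paper, so it refutes that paper's Theorem 1, which allows fixed $b$ and $\beta_2$. The gap is in that paper's Lemma 8. When $x_{k+1}=x_k\ne0$, that lemma would force its increasing weights $\lambda_k$ to decrease.

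## 6 Conclusion

With growing mini-batches, AdamW attains the optimal nonconvex complexity at a constant weight decay. For equal momentum parameters the bound is explicit and needs only finite variance. For arbitrary parameters and finite fourth moments, the optimal leading term persists in the fixed-point residual. We do not know whether the factor $\kappa^2$ in the mean-square criterion is tight, or whether the lower-order term in Theorem 3 must depend on $\Gamma$.

## References

Anonymous. Towards understanding convergence and generalization of AdamW. Submission under double-blind review.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023. arXiv:1912.02365.

F. Bach. Duality between subgradient and conditional gradient methods. *SIAM J. Optimization*, 2015.

A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

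L. Chen, B. Liu, K. Liang, and Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. *ICLR*, 2024.

K. Ding, N. Xiao, and K.-C. Toh. Adam-family methods with decoupled weight decay in deep learning. arXiv:2310.08858, 2023.

Y. Dong, H. Li, and Z. Lin. Convergence rate analysis of LION. arXiv:2411.07724, 2024.

S. Ghadimi. Conditional gradient type methods for composite nonlinear and stochastic optimization. *Mathematical Programming*, 2019.

H. Li, Y. Dong, and Z. Lin. On the $O(\sqrt d/K^{1/4})$ convergence rate of AdamW measured by $\ell_1$ norm. arXiv:2505.11840, 2025.

I. Loshchilov and F. Hutter. Decoupled weight decay regularization. *ICLR*, 2019.

H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optimization*, 2017.

A. Orvieto and R. Gower. In search of Adam's secret sauce. *NeurIPS*, 2025.

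M.-E. Sfyraki and J.-K. Wang. Lions and Muons: Optimization via stochastic Frank–Wolfe under heavy-tailed noise. arXiv:2506.04192, 2025.

Su et al., 2026. Cited as described in Wang & Ning (2026a, Section 1.2).

B. Wang and N. Ning. On the convergence of continuous-time AdamW. arXiv:2611.20437, 2026a.

B. Wang and N. Ning. Residence and escape in stochastic AdamW. arXiv:2612.09576, 2026b.

S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization. *ICML*, 2024.

M. Zaheer, S. Reddi, D. Sachan, S. Kale, and S. Kumar. Adaptive methods for nonconvex optimization. *NeurIPS*, 2018.

P. Zhou, X. Xie, Z. Lin, and S. Yan. Towards understanding convergence and generalization of AdamW. *IEEE TPAMI*, 2024.

## Appendix

Appendix A states four lemmas. Appendices B and C prove the theorems, and Appendix D proves the lemmas.

Dividing $F$ and $g$ by $\sqrt\delta$ and replacing $\delta$ by $1$ leaves the iterates unchanged. It divides $L,L_\lambda,\Delta,\sigma,\sigma_4,\nu,c_\infty,v_k$ and both measures in (2) by $\sqrt\delta$. Rescaling $\epsilon$ in the same way, **we assume $\delta=1$ from now on.**

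## A Auxiliary Lemmas

Define $w(s)=\sqrt{1+s^2}$, $h(s)=s/w(s)$ and $H(s)=w(s)-1=s^2/(w(s)+1)$. All three are 1-Lipschitz, and $H$ is even and convex. The second formula for $H$ gives

$$
\tfrac13\min\{|s|,s^2\}\le H(s)\le\min\{|s|,s^2/2\},\qquad H(Ks)\le K^2H(s)\quad(K\ge1). \tag{6}
$$

With convexity, this implies $H(s+s')\le2H(s)+2H(s')$.

For a random sequence $X=(X_k)$, define the norm $[\![X]\!]=\big(\frac1T\sum_{k<T}\mathbb E\|X_k\|^2\big)^{1/2}$. Write

$$
G_k=\nabla F(x_k),\quad e_k=g_k-G_k,\quad \sigma_b=\sigma/\sqrt b,\quad u_k=\frac{m_k}{v_k}+\lambda x_k=\frac{x_k-x_{k+1}}\eta,\quad U=[\![u]\!].
$$

Since $|m_k/v_k|\le|m_k|$ and $\nabla F$ is Lipschitz, induction on $k$ shows that all these vectors are square integrable.

For $\gamma\in(0,1]$, let $\omega_{k0}=(1-\gamma)^k$ and $\omega_{kl}=\gamma(1-\gamma)^{k-l}$ for $1\le l\le k$. These weights sum to one. Put $(A_\gamma X)_k=\sum_l\omega_{kl}X_l$, so that $m=A_{\beta_1}g$ and $n=A_{\beta_2}(g^2)$. Define the vectors

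$$
N_k^\gamma=\Big(\sum_l\omega_{kl}e_l^2\Big)^{1/2},\quad
\ell_k^\gamma=\Big(\sum_l\omega_{kl}(G_l-G_k)^2\Big)^{1/2},\quad
S_k^\gamma=\Big(\sum_l\omega_{kl}(g_l-G_k)^2\Big)^{1/2}.
$$

By the Jensen and Minkowski inequalities,

$$
|A_\gamma g-G-A_\gamma e|\le\ell^\gamma,\qquad |A_\gamma g-G|\le S^\gamma\le N^\gamma+\ell^\gamma. \tag{7}
$$

**Lemma 6** (Averages).

*(a) Let $X=\sum_lc_le_l$ be a finite sum with deterministic scalar coefficients. Then $\mathbb E\|X\|^2\le\sigma_b^2\sum_lc_l^2$. If $\sum_l|c_l|\le K$ with $K\ge1$, then $\mathbb E\|H(X)\|^2\le K^4\nu^2$.*

*(b) $[\![N^\gamma]\!]\le\sigma_b$ and $[\![H(N^\gamma)]\!]\le\nu$.*

*(c) $[\![\ell^\gamma]\!]\le\sqrt2\,L\eta U/\gamma$.*

**Lemma 7** (Chord estimate). *Let $G,m\in\mathbb R$, $t\ge1$ and $|y|\le1$. Define*

$$
v=\sqrt{m^2+t^2},\quad u=\frac mv+y,\quad \zeta=\frac tv-\sqrt{1-y^2},\quad \mathcal D=v(u^2+\zeta^2),\quad \mathcal E=\sqrt{(G-m)^2+(t-1)^2}.
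$$

*Then*

$$
Gu+\zeta\ge\tfrac12\mathcal D-\mathcal E\min\{2,\sqrt{\mathcal D}\}, \tag{8}
$$

$$
\mathcal R:=\max\{|G+yv|,\ |G+y\,w(G)|\}\le\tfrac12\mathcal D+\sqrt{\mathcal D}+3\mathcal E. \tag{9}
$$

**Lemma 8** (Descent). *Let Assumptions 1 and 3 hold, and let $\eta\lambda\le1$. For arbitrary random vectors $\mu_k$ and $t_k\ge1$, define*

$$
z_0=x_0,\qquad z_{k+1}=(1-\eta\lambda)z_k-\eta\,\mu_k\big/\sqrt{\mu_k^2+t_k^2}.
$$

*Then $\lambda\|z_k\|_\infty\le1$ for all $k$. Let $\mathcal D_k,\mathcal E_k,\mathcal R_k$ be the vectors obtained by applying Lemma 7 coordinatewise to $(G,m,t,y)=(\nabla F(z_k),\mu_k,t_k,\lambda z_k)$. Put $D=\frac1T\sum_{k<T}\mathbb E\|\mathcal D_k\|_1$.*

*(a) If $\eta L\le1/4$, then $D\le\frac{8\Delta}{\eta T}+8[\![\mathcal E]\!]^2$, and $\mathbb EF(z_k)-F_*\le\Delta+\eta T[\![\mathcal E]\!]^2$ for $k\le T$.*

*(b) Without that condition, $D\le\frac{2\Delta}{\eta T}+4\sqrt d\,[\![\mathcal E]\!]+4L\eta d$.*

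*(c) The residuals satisfy*

$$
\frac1T\sum_{k<T}\mathbb E\|\mathcal R_k\|\le\frac D2+\sqrt D+3[\![\mathcal E]\!],\qquad
\frac1T\sum_{k<T}\mathbb E\|\mathcal R_k\|_1\le\frac D2+\sqrt d\big(\sqrt D+3[\![\mathcal E]\!]\big).
$$

**Lemma 9** (Linearization). *Let $J_1=1/w$ and $J_2=-h^2/w$. Then $|J_j|\le1/w$ and $|J_j(s)-J_j(s')|\le2\min\{1,|s-s'|\}$ for $j=1,2$.*

*For $G,\theta_1,\theta_2\in\mathbb R$ and $S\ge|\theta_2|$, put $v=(w(G)^2+2G\theta_2+S^2)^{1/2}$ and $M=|\theta_1|+S$. Then*

$$
|v-w(G)|\le S,\qquad\Big|\frac{G+\theta_1}v-h(G)\Big|\le M,\qquad
\Big|\frac{G+\theta_1}v-h(G)-\sum_{j=1}^2J_j(G)\theta_j\Big|\le6H(M).
$$

## B Proofs of Results in Sec. 4

### B.1 Proof of Theorem 1

*Proof.* Since $\beta_1=\beta_2$, the two moments use the same weights. Hence

$$
n_k-m_k^2=\sum_l\omega_{kl}(g_l-m_k)^2\in\big[0,(S_k^\beta)^2\big],
$$

where the upper bound holds because the mean minimizes the mean square deviation. Put $t_k=\sqrt{1+n_k-m_k^2}$. Then $v_k=\sqrt{m_k^2+t_k^2}$, so Lemma 8 applies with $\mu=m$ and $z=x$.

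By (7), $|m-G|\le|A_\beta e|+\ell^\beta$ and $t-1\le H(S^\beta)\le H(N^\beta)+\ell^\beta$. Also $\sum_l\omega_{kl}^2\le\min\{1,\beta+(1-\beta)^{2k}\}$. With $\Sigma=\min\{1,\beta+\frac1{\beta T}\}\sigma_b^2+\nu^2$, Lemma 6 gives

$$
[\![\mathcal E]\!]^2\le2\Sigma+8(L\eta/\beta)^2U^2. \tag{10}
$$

Up to this point we have used only $\eta\lambda\le1$.

By (10) and Lemma 8(a), $D$ is finite. Since $v_k\ge1$, we have $U^2\le D$. With $L\eta/\beta\le1/12$, (10) becomes $[\![\mathcal E]\!]^2\le2\Sigma+D/18$. Lemma 8(a) then yields $D\le\frac{8\Delta}{\eta T}+16\Sigma+\frac49D$. Therefore

$$
D\le32B,\qquad[\![\mathcal E]\!]^2\le4B. \tag{11}
$$

**Part 1.** The vector $\mathcal R_k$ dominates both measures coordinatewise. So (4) follows from Lemma 8(c), (11) and $\sqrt{32}+6<12$. The bounds (5) follow from $v_ku_k^2\le\mathcal D_k$ and $|m_k-G_k|\le\mathcal E_k$.

**Part 2.** Since $\epsilon\le1$, it suffices to have $B\le\epsilon^2/196$. Take $\eta=\beta/(12L_\lambda)$ and $T=\lceil CL_\lambda\Delta/(\beta\epsilon^2)\rceil$. Because $\Sigma\le2\sigma_b^2$, the choice $b=\lceil C\sigma^2/\epsilon^2\rceil$ works. If $\sigma_4<\infty$, the second entry in the definition of $\nu$ shows that it is enough to take

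$$
b\ge C\Big(\frac{\beta\sigma^2}{\epsilon^2}+\frac{\sigma^2}{L_\lambda\Delta}+\frac{\sigma^2}\epsilon+\frac{\sigma_4^{4/3}}{\epsilon^{2/3}}\Big).
$$

Multiplying by $T$ gives both complexities.

**Part 3.** Now $v_k\le\kappa$, so $(v_ku_k)^2\le\kappa\mathcal D_k$. The identity $\nabla F_k(x_k)=(G_k-m_k)+v_ku_k$ and (11) bound the mean square by $(2+\sqrt{32\kappa})^2B\le60\kappa B$. Moreover $\sigma_4^4\le4c_\infty^2\sigma^2<\infty$. The complexity follows from the choices in part 2 with $\epsilon/\sqrt\kappa$ in place of $\epsilon$. □

### B.2 Proof of Theorem 2

*Proof.* We have $\eta\lambda\le1/12$, so Lemma 8 and (10) apply with $z=x$. Also $\Sigma\le2\epsilon^2$. By Lemma 8(c), it suffices to show

$$
[\![\mathcal E]\!]\le C\epsilon,\qquad D\le C\min\{\epsilon^2,\sqrt d\,\epsilon\}.
$$

If $\epsilon^2\le d$, then $\hat\delta=1$ and Theorem 1 applies with $B\le14\epsilon^2$. Both bounds follow from (11).

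If $\epsilon^2>d$, then $\eta=\beta\epsilon/(12\sqrt d\,\hat L)$. Since $|u_k|\le2$, we have $U^2\le4d$, and (10) gives $[\![\mathcal E]\!]^2\le5\epsilon^2$. Moreover $\Delta/(\eta T)\le12\sqrt d\,\epsilon$ and $L\eta d\le\sqrt d\,\epsilon/12$. Lemma 8(b) gives $D\le C\sqrt d\,\epsilon\le C\epsilon^2$. □

### B.3 Proof of Theorem 3

*Proof.* Take $c\le1/6$; the constants $C$ below do not depend on $c$. Since $\Gamma\ge1$, the hypotheses give

$$
\alpha\le\beta^2,\quad \frac\alpha\beta\le\frac16,\quad \frac{\Gamma\alpha}\beta=\sqrt{c\alpha},\quad \sqrt\alpha\,\sigma_b\le\epsilon\le1,\quad \frac{\Delta}{\eta T}\le\epsilon^2.
$$

Put $q=1-\eta\lambda\in(0,1)$.

**Step 1. A slower average of the noise.** Define

$$
\bar e_k=\alpha\sum_{l\le k}(1-\alpha)^{k-l}e_l,\qquad\mu_k=G_k+\bar e_k .
$$

Lemma 6(a) gives $[\![\bar e]\!]\le\sqrt\alpha\,\sigma_b\le\epsilon$ and $[\![H(\bar e)]\!]\le\nu$. For $j=1,2$, let

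$$
\Psi_0^j=0,\qquad\Psi_{k+1}^j=q\Psi_k^j+(A_{\beta_j}e)_k-\bar e_k .
$$

To bound $\Psi^j$, consider the undamped sums $\Xi_k=\sum_{l<k}\big((A_{\beta_j}e)_l-\bar e_l\big)$. For $l<k$, the coefficient of $e_l$ in $\Xi_k$ is

$$
(1-\alpha)^{k-l}-(1-\beta_j)^{k-l}\in\big[0,(1-\alpha)^{k-l}\big],
$$

plus the extra term $\sum_{s=1}^k(1-\beta_j)^s\le1/\beta$ when $l=0$. The coefficient sequence thus has $\ell_1$ norm at most $2/\alpha$ and $\ell_2$ norm at most $2/\sqrt\alpha$.

By induction, $\Psi_k^j=\Xi_k-(1-q)\sum_{l<k}q^{k-1-l}\Xi_l$. So the two coefficient norms for $\Psi_k^j$ are at most $4/\alpha$ and $4/\sqrt\alpha$. For every $k$, Lemma 6(a) gives

$$
\big(\mathbb E\|\Psi_k^j\|^2\big)^{1/2}\le\frac{4\epsilon}\alpha,\qquad
\big(\mathbb E\|H(\Psi_k^j)\|^2\big)^{1/2}\le\frac{16\nu}{\alpha^2}\le\frac{16\epsilon}\Gamma. \tag{12}
$$

**Step 2. Decomposition of the update.** Apply Lemma 9 with $G=G_k$, $\theta_j=(A_{\beta_j}g)_k-G_k$ and $S=S_k^{\beta_2}$. Then $G+\theta_1=m_k$ and $v=v_k$. By (7), the resulting sequence $M$ satisfies

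$$
M\le|A_{\beta_1}e|+N^{\beta_2}+\ell^{\beta_1}+\ell^{\beta_2},\qquad
H(M)\le2H(A_{\beta_1}e)+2H(N^{\beta_2})+\ell^{\beta_1}+\ell^{\beta_2}.
$$

Since $L\eta\le\alpha$, Lemma 6 gives

$$
[\![M]\!]\le2\sigma_b+\frac{3\alpha}\beta U,\qquad[\![H(M)]\!]\le4\nu+\frac{3\alpha}\beta U. \tag{13}
$$

Apply Lemma 9 again with $\theta_1=\theta_2=\bar e_k$ and $S=|\bar e_k|$. This expands $h(\mu_k)$ around $G_k$ with error at most $24H(\bar e_k)$. Subtract the two expansions, and use (7) to replace $(A_{\beta_j}g)_k-G_k$ by $(A_{\beta_j}e)_k$. We obtain

$$
\frac{m_k}{v_k}=h(\mu_k)+\sum_jJ_j(G_k)\big(\Psi_{k+1}^j-q\Psi_k^j\big)+r_k^0,\qquad[\![r^0]\!]\le C\Big(\nu+\frac\alpha\beta U\Big).
$$

Let $P_k=\sum_jJ_j(G_k)\Psi_k^j$. The sum above equals $P_{k+1}-qP_k-\sum_j\big(J_j(G_{k+1})-J_j(G_k)\big)\Psi_{k+1}^j$. Treat separately the coordinates with $|\Psi_{k+1}^j|\le1$ and with $|\Psi_{k+1}^j|>1$. Lemma 9 and (6) then give

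$$
\big|J_j(G_{k+1})-J_j(G_k)\big|\,|\Psi_{k+1}^j|\le2|G_{k+1}-G_k|+6H(\Psi_{k+1}^j).
$$

Since $\|G_{k+1}-G_k\|\le\alpha\|u_k\|$, (12) yields

$$
\frac{m_k}{v_k}=h(\mu_k)+P_{k+1}-qP_k+r_k,\qquad Y:=\Gamma[\![r]\!]\le C\big(\epsilon+\sqrt{c\alpha}\,U\big). \tag{14}
$$

**Step 3. The virtual sequence.** Let $z_0=x_0$ and $z_{k+1}=qz_k-\eta h(\mu_k)$. This is the sequence of Lemma 8 with $t_k=1$.

Set $p_k=x_k-z_k+\eta P_k$. By (14), $p_0=0$ and $p_{k+1}=qp_k-\eta r_k$. Unroll this recursion and use the triangle inequality for $[\![\cdot]\!]$. This gives $[\![p]\!]\le\frac{\eta}{1-q}[\![r]\!]$, that is, $\lambda[\![p]\!]\le[\![r]\!]$. With (12) and $L_\lambda/\lambda\le\Gamma$,

$$
L_\lambda[\![x-z]\!]\le\alpha[\![P]\!]+\Gamma[\![r]\!]\le8\epsilon+Y. \tag{15}
$$

For the sequence $z$ we have $\mathcal E_k=|\nabla F(z_k)-G_k-\bar e_k|$, so $[\![\mathcal E]\!]\le9\epsilon+Y$. Lemma 8(a) gives $\sqrt D\le C(\epsilon+Y)$.

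**Step 4. Closing the estimates.** Write

$$
u_k=\Big(\frac{m_k}{v_k}-h(G_k)\Big)+\big(h(G_k)-h(\mu_k)\big)+\big(h(\mu_k)+\lambda z_k\big)+\lambda(x_k-z_k).
$$

The four terms have norms at most $[\![M]\!]$, $\epsilon$, $\sqrt D$ and $8\epsilon+Y$ respectively. By (13) and $3\alpha/\beta\le1/2$, it follows that $U\le C(\sigma_b+\epsilon+Y)$.

Substitute this in (14) and use $\sqrt\alpha\,\sigma_b\le\epsilon$. We get $Y\le C\epsilon+C\sqrt c\,Y$. As $Y$ is finite, a sufficiently small absolute $c$ gives

$$
Y+L_\lambda[\![x-z]\!]+[\![\mathcal E]\!]+\sqrt D\le C\epsilon,\qquad U+[\![M]\!]\le C(\sigma_b+\epsilon). \tag{16}
$$

By Lemma 8(c) and $\epsilon\le1$, we conclude that $\frac1T\sum_{k<T}\mathbb E\|\rho(z_k)\|\le C\epsilon$.

**Step 5. Return to the true iterates.** Using $\lambda|z_k|\le1$ and then $|J_j|\le1/w$,

$$
\begin{aligned}
|\rho(x_k)-\rho(z_k)|&\le2|G_k-\nabla F(z_k)|+\lambda|x_k-z_k|\,w(G_k)\\
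&\le2|G_k-\nabla F(z_k)|+\lambda\eta\big(|\Psi_k^1|+|\Psi_k^2|\big)+\lambda|p_k|\,(1+|G_k|).
\end{aligned}
$$

By (12), (16), $\lambda\eta\le\alpha$ and the Cauchy–Schwarz inequality,

$$
\frac1T\sum_{k<T}\mathbb E\|\rho(x_k)-\rho(z_k)\|\le C\epsilon+\frac{C\epsilon}\Gamma\big(1+[\![G]\!]\big).
$$

Smoothness gives $\|\nabla F\|^2\le2L(F-F_*)$. Together with Lemma 8(a), this yields

$$
\mathbb E\|\nabla F(z_k)\|^2\le2L\Delta+C\alpha T\epsilon^2\le C(L_\lambda\Delta+1)\le C\Gamma^2 .
$$

By (16), $[\![G]\!]\le C\Gamma$ as well. This proves the bound on $\rho(x_k)$.

Next, Lemma 9 gives

$$
|\nabla F_k(x_k)-\rho(x_k)|=\lambda|x_k|\,|v_k-w(G_k)|\le(1+\lambda|x_k-z_k|)M_k .
$$

By Cauchy–Schwarz and (16), the averaged expected norm of the right side is at most $(1+C\epsilon)[\![M]\!]\le C(\sigma_b+\epsilon)$. This proves the bound on $\nabla F_k(x_k)$.

**Step 6. Complexity.** Since $\nu\le\sigma_b$, any $b\ge\Gamma^2\sigma^2/(\alpha^4\epsilon^2)$ is admissible and gives $\sigma_b\le\epsilon$. This costs $\mathcal O_*(\epsilon^{-4})$. If $\sigma_4<\infty$, the condition on $\nu$ holds for all $b$ above a threshold of size $\mathcal O_*(\epsilon^{-1})$. So $b=\alpha\sigma^2\epsilon^{-2}+\mathcal O_*(\epsilon^{-1})$ is admissible, and $\alpha$ cancels in the leading term of $Tb$. □

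## C Proofs of Results in Sec. 5

### C.1 Proof of Theorem 4

We use Theorem 3 of Arjevani et al. (2023), together with the form of the instances in their Section 4.

**Lemma 10** (Arjevani et al., 2023). *There are absolute constants $c_1,c_2,C_1>0$ with the following property. For $L,\Delta,\sigma>0$ and $\epsilon\le c_1\sqrt{L\Delta}$, there is a distribution over $L$-smooth functions $\hat F$, with oracles satisfying Assumption 2, on which every randomized algorithm needs $c_1L\Delta\sigma^2\epsilon^{-4}$ queries to reach $\mathbb E\|\nabla\hat F(x)\|\le\epsilon$. Each instance has the form*

$$
\hat F(x)=Q(x)+\tfrac12c_2L\|x\|^2,\qquad Q(0)-\inf Q\le\Delta,\qquad\sup_x\|\nabla Q(x)\|\le C_1\sqrt{L\Delta}.
$$

In their construction, $Q(x)=as^2\bar F_n(\psi(x/s))$. Here $\bar F_n$ is their chain function of length $n$, the map $\psi$ is 1-Lipschitz with $\psi(0)=0$, $a$ is an absolute multiple of $L$, and $12nas^2\le\Delta$. The two bounds on $Q$ follow from their Lemma 2, which gives $\bar F_n(0)-\inf\bar F_n\le12n$ and $\|\nabla\bar F_n\|_\infty\le23$.

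*Proof of Theorem 4.* The case $\lambda=0$ is Lemma 10, so let $\lambda>0$. Apply Lemma 10 with smoothness $L/2$ and accuracy $5\epsilon$, and put $\gamma=c_2L/2$. For small enough $c$,

$$
\lambda\le\tfrac14\min\{L,\gamma\},\qquad\sup_x\|\nabla Q(x)\|\le\frac\gamma{8\lambda}.
$$

Let $\phi(y)=1-\sqrt{1-y^2}$. Let $\tilde\phi$ agree with $\phi$ on $[-\frac12,\frac12]$ and continue along the tangent lines outside this interval. Then $\tilde\phi'$ is 2-Lipschitz. So $R(x)=\lambda^{-1}\sum_i\tilde\phi(\lambda x_i)$ is $2\lambda$-smooth, with $\|\nabla R(x)\|\le2\lambda\|x\|$ and $0\le R(x)\le\lambda\|x\|^2$.

Set $F=\hat F-R$. This function is $L$-smooth. Since $F\ge Q$ and $F(0)=Q(0)$, its gap at the origin is at most $\Delta$. Subtracting the known vector $\nabla R(x)$ turns an oracle for $\hat F$ into an oracle for $F$ with the same variance. It therefore suffices to prove $\|\rho(x)\|\ge\frac15\|\nabla\hat F(x)\|$ for all $x$.

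Suppose $\|x\|\le1/(2\lambda)$, and let $y=\lambda x_i$. The map $s\mapsto s+y\,w(s)$ has derivative at least $1/2$ and vanishes at $s=-\phi'(y)$. Hence

$$
|\rho_i(x)|\ge\tfrac12|\partial_iF(x)+\phi'(y)|=\tfrac12|\partial_i\hat F(x)|.
$$

Suppose instead $\|x\|>1/(2\lambda)$. Then $\|\nabla Q(x)\|\le\gamma\|x\|/4$, and

$$
\langle\rho(x),x\rangle\ge\langle\nabla F(x),x\rangle\ge\Big(\gamma-2\lambda-\frac\gamma4\Big)\|x\|^2\ge\frac\gamma4\|x\|^2 .
$$

Thus $\|\rho(x)\|\ge\gamma\|x\|/4$, while $\|\nabla\hat F(x)\|\le5\gamma\|x\|/4$. □

### C.2 Proof of Theorem 5

*Proof.* Let $F'(x)=\min\{1,\max\{0,\lambda x+5/2\}\}$ and $f(x,\xi)=F(x)+\xi x/2$, where $\xi$ is a uniform random sign. The sample losses are $\lambda$-smooth, their gradients are bounded by $3/2$, $F$ attains its minimum, and $\sigma=1/2$.

We have $|m_k/v_k|\le3/2$. Since $x_0=0$ and $\eta\lambda\le1$, induction gives $|\lambda x_k|\le3/2$. Hence $F'(x_k)=1$, $g_k\in[\frac12,\frac32]$ and $v_k\in[1,2]$.

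Condition on the first $k$ mini-batches, which determine $x_k$. Draw two independent copies $g,g'$ of $g_k$. Let $v,v'$ be the resulting values of $v_k$, and put $r=1+\lambda x_kv$ and $r'=1+\lambda x_kv'$. Then $rv'-r'v=v'-v$. The weight of $g_k^2$ in $n_k$ is at least $\beta_2$, so

$$
2\big(|r|+|r'|\big)\ge|v-v'|\ge\frac{\beta_2|g^2-g'^2|}{v+v'}\ge\frac{\beta_2}4|g-g'| .
$$

Now $g-g'=Z/(2b)$, where $Z$ is a sum of $2b$ independent signs. By Hölder's inequality,

$$
\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt{2b/3}.
$$

Therefore $\mathbb E|r|\ge\beta_2/(16\sqrt{6b})\ge\beta_2\sigma/(20\sqrt b)$. □

## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 6

*Proof.* Given the past, $e_l$ is an average of $b$ independent centered vectors. Hence $\mathbb E\|e_l\|^2\le\sigma_b^2$. Expanding the fourth power in each coordinate gives $\mathbb E\|e_l\|_4^4\le3\sigma^4/b^2+\sigma_4^4/b^3$. By (6), $\mathbb E\|H(e_l)\|^2\le\nu^2$.

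(a) The first claim is the orthogonality of martingale differences. The function $H^2$ is even and convex and vanishes at zero. Thus

$$
H(X)^2\le K^4H(X/K)^2\le K^4\sum_l\frac{|c_l|}KH(e_l)^2 .
$$

Sum over coordinates and take expectations.

(b) The first claim holds because the weights sum to one. The map $s\mapsto H(\sqrt s)^2=2+s-2\sqrt{1+s}$ is convex. So $H(N_k^\gamma)^2\le\sum_l\omega_{kl}H(e_l)^2$, which gives the second claim.

(c) Write $(k-s)_+=\max\{k-s,0\}$. By smoothness and Cauchy–Schwarz,

$$
\|\ell_k^\gamma\|^2=\sum_{s\ge0}\gamma(1-\gamma)^s\|G_{(k-s)_+}-G_k\|^2
\le L^2\eta^2\sum_{s\ge0}\gamma(1-\gamma)^s\,s\sum_{l=(k-s)_+}^{k-1}\|u_l\|^2 .
$$

For fixed $s$, each index $l$ occurs for at most $s$ values of $k$. Sum over $k<T$ and use $\sum_s\gamma(1-\gamma)^ss^2\le2/\gamma^2$. □

### D.2 Proof of Lemma 7

*Proof.* The vectors $\pi=(m,t)/v$ and $\pi'=(-y,\sqrt{1-y^2})$ lie on the unit circle, and $\pi-\pi'=(u,\zeta)$. Since $v\ge1$, the chord length $\chi=\|\pi-\pi'\|$ is at most $\min\{2,\sqrt{\mathcal D}\}$. For unit vectors, $\langle\pi,\pi-\pi'\rangle=\chi^2/2$. Multiplying by $v$ gives

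$$
mu+t\zeta=\tfrac12\mathcal D .
$$

Hence $Gu+\zeta=\frac12\mathcal D+(G-m)u+(1-t)\zeta\ge\frac12\mathcal D-\mathcal E\chi$. This proves (8).

Let $\pi^\perp=(t,-m)/v$. Then $(v,0)=m\pi+t\pi^\perp$. Taking the inner product with $\pi-\pi'$ gives

$$
vu=\frac mv\cdot\frac{\mathcal D}2+t\,\langle\pi^\perp,\pi-\pi'\rangle .
$$

The last inner product has modulus at most $\chi$. It also equals $-\langle\pi^\perp,\pi'\rangle$, so its modulus is at most one. Writing $t=1+(t-1)$, we get

$$
|vu|\le\tfrac12\mathcal D+\sqrt{\mathcal D}+(t-1).
$$

Since $G+yv=(G-m)+vu$, it follows that $|G+yv|\le\frac12\mathcal D+\sqrt{\mathcal D}+\sqrt2\,\mathcal E$. Finally, $|v-w(G)|=\big|\|(m,t)\|-\|(G,1)\|\big|\le\mathcal E$. As $|y|\le1$ and $1+\sqrt2<3$, this proves (9). □

### D.3 Proof of Lemma 8

*Proof.* Let $a_k=\mu_k/\sqrt{\mu_k^2+t_k^2}$, so that $|a_k|<1$. We have

$$
\lambda z_{k+1}=(1-\eta\lambda)\,\lambda z_k+\eta\lambda\,(-a_k).
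$$

This is a convex combination, so the box is invariant.

Let $\hat u_k=a_k+\lambda z_k$ and $\zeta_k$ be the vectors $u$ and $\zeta$ of Lemma 7. With $\phi(y)=1-\sqrt{1-y^2}$, we have $\zeta_k=\phi(\lambda z_k)-\phi(a_k)$. Since $\phi$ is even and convex, the penalty in (3) increases by at most $-\eta\sum_i\zeta_{k,i}$ in step $k$. This also holds for $\lambda=0$, where the penalty is zero and $\zeta_k\le0$. Smoothness of $F$ now gives, on every sample path,

$$
\Phi(z_{k+1})\le\Phi(z_k)-\eta\sum_i\big(\partial_iF(z_k)\,\hat u_{k,i}+\zeta_{k,i}\big)+\frac{L\eta^2}2\|\hat u_k\|^2 .
$$

Because $0\le\phi(y)\le y^2$, we also have $\Phi\ge F\ge F_*$ and $\Phi(z_0)-F_*\le\Delta$.

(a) By (8), each summand is at least $\frac14\mathcal D_{k,i}-\mathcal E_{k,i}^2$. Using $\|\hat u_k\|^2\le\|\mathcal D_k\|_1$ and $\eta L\le1/4$,

$$
\Phi(z_{k+1})\le\Phi(z_k)-\frac\eta8\|\mathcal D_k\|_1+\eta\|\mathcal E_k\|^2 .
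$$

Summing and taking expectations proves both claims.

(b) By (8), each summand is at least $\frac12\mathcal D_{k,i}-2\mathcal E_{k,i}$. Use $\|\hat u_k\|^2\le4d$ and $\|\mathcal E_k\|_1\le\sqrt d\,\|\mathcal E_k\|$, and sum as before.

(c) By (9),

$$
\|\mathcal R_k\|\le\tfrac12\|\mathcal D_k\|_1+\|\mathcal D_k\|_1^{1/2}+3\|\mathcal E_k\|,\qquad
\|\mathcal R_k\|_1\le\tfrac12\|\mathcal D_k\|_1+\sqrt d\big(\|\mathcal D_k\|_1^{1/2}+3\|\mathcal E_k\|\big).
$$

Average over $k$, take expectations and apply Jensen's inequality. □

### D.4 Proof of Lemma 9

*Proof.* The bounds $|J_j|\le1/w\le1$ are immediate. We have $J_1'(s)=-s/w^3$ and $J_2'(s)=(s/w^3)(1-3/w^2)$, so $|J_j'|\le2$. This proves the first claim.

Write $w=w(G)$ and $h=h(G)$. Since $S\ge|\theta_2|$, we have $v^2\ge1+(G+\theta_2)^2\ge1$. Since $|G\theta_2|\le wS$, we have $(w-S)^2\le v^2\le(w+S)^2$, and so $|v-w|\le S$. The identity

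$$
\frac{G+\theta_1}v-h=\frac{\theta_1-h\,(v-w)}v
$$

now gives the bound $M$. The linear term $(\theta_1-h^2\theta_2)/w$ also has modulus at most $M$, so the remainder has modulus at most $2M$.

The remainder also equals

$$
\big(\theta_1-h\,(v-w)\big)\Big(\frac1v-\frac1w\Big)-\frac hw\big(v-w-h\theta_2\big),
\qquad\text{where}\qquad v-w-h\theta_2=\frac{S^2-(v-w)^2}{2w}.
$$

Its modulus is therefore at most $MS+S^2/2\le2M^2$. By (6), $2\min\{M,M^2\}\le6H(M)$. □
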